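# Sparse selection without shrinkage and with an exactly unbiased risk estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive scaling moves a soft-thresholding estimator toward least squares on the retained components while keeping an unbiased estimate of the risk. We determine what happens when the shrinkage is removed completely. The setting is orthogonal regression with $n$ components and Gaussian noise of known variance $\sigma^2$. We consider least squares after a deterministic selection rule that is locally constant almost everywhere and has an unbiased risk estimate. That estimate is necessarily Mallows' $C_p$.

Let a fixed number $k$ of coefficients, at random positions, be drawn from $N(0,b^2)$, and let the others be zero. We prove that the least average risk of such rules with at most $k$ components is asymptotically $2k\sigma b\sqrt{\log n/(\pi n)}$, whereas adaptive scaling has risk $O(\log n/n)$. If $k+1$ components are allowed, the least average risk falls to the oracle value $(1+o(1))k\sigma^2/n$.

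We also construct a rule that does not use $k$ and for which $C_p$ is exactly unbiased at every signal. It is asymptotically minimax, with the exact constant, over $k$-sparse signals whenever $1\le k=o(n)$, and it selects consistently at every fixed sparse signal.

## 1. Introduction

Many denoising methods apply an orthogonal transform to the data, discard the small coefficients and invert the transform. Hard-thresholding leaves the surviving coefficients at their least squares values, while soft-thresholding pulls them toward zero. This shrinkage causes bias. It also makes the estimator continuous, so that Stein's lemma [16] gives an unbiased risk estimate [5].

Hagiwara [9] showed that most of the bias can be removed without losing this estimate. The starting point is the $k$th step of least angle regression (LARS) [7], which retains exactly $k$ components. Each retained coefficient is multiplied by a first-order approximation to the factor that would restore its least squares value. This is called adaptive scaling. Approximations of higher order were studied in [10]. All of them leave some shrinkage, and their risk estimates do not survive the passage to hard-thresholding. We ask whether the last step can be taken by changing the way in which components are selected.

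The difficulty is familiar in regression. Mallows' $C_p$ [13] is unbiased for a fixed model, but it is usually too optimistic for a model chosen from the same data [2, 19]. Tibshirani [18] named the missing term the search degrees of freedom and computed it for hard-thresholding. Mikkelsen and Hansen [14] expressed it as an integral over the boundaries between selection regions. These expressions depend on the unknown signal. Biased estimates of the missing term are given in [2, 4, 14, 19]. The randomization methods of [15, 17] are unbiased for a related problem in which noise has been added to the data. None of these works determines how accurate a selection rule can be if its own risk must be estimated without bias.

In this paper we answer that question for sparse orthogonal regression, among rules that are locally constant almost everywhere. At the model size used in the risk comparison of [9], namely the true number of components, removing all shrinkage costs a polynomial factor in the average risk. We give the lower bound with its exact constant and a rule that attains it. We then show that the cost disappears if a single extra component is allowed. Finally, we construct an adaptive, asymptotically minimax rule whose search degrees of freedom vanish identically. The constructions share one idea: a large coefficient enters the model exactly when a small one leaves it, along a boundary on which their contributions cancel.

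Section 2 gives the setting and recalls adaptive scaling. Section 3 defines the rules and states the results. Section 4 concludes. Lemmas and proofs are collected in the appendices.

## 2. Non-parametric orthogonal regression

### 2.1. Setting and assumptions

We observe $\mathbf y=\mathbf G\beta+\mathbf e$, where $\mathbf G$ is an $n\times n$ matrix with $\mathbf G'\mathbf G=n\mathbf I_n$, $\mathbf e\sim N(0,\sigma^2\mathbf I_n)$, and $\sigma$ is known. The risk of an estimator $\widehat\beta$ is $\mathbb E\|\widehat\beta-\beta\|^2$. We work with the standardized least squares coefficients

$$
x=\frac{\mathbf G'\mathbf y}{\sigma\sqrt n}=\mu+z,\qquad \mu=\frac{\sqrt n\,\beta}{\sigma},\qquad z\sim N(0,\mathbf I_n).
$$

The ordered values of $|x_1|,\dots,|x_n|$ are written $x_{(1)}\ge\dots\ge x_{(n)}$. Ties and other events of probability zero are ignored. We put $Z=\max_j|z_j|$. The bound $\mathbb P[Z>t]\le2ne^{-t^2/2}$ gives, for fixed $p>0$,

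$$
\mathbb EZ^2\le(2+o(1))\log n,\qquad \mathbb EZ^p=O((\log n)^{p/2}). \tag{1}
$$

A vector is *$k$-sparse* if it has at most $k$ non-zero entries. Besides the maximum risk over such vectors, we use two descriptions of a sparse signal.

* A *fixed signal* has finitely many non-zero coefficients $\beta_j$, whose number and values do not depend on $n$. This is the setting of [9].
* In the *$k$-sparse average*, the support $T$ is uniform among sets of size $k$, and the $\beta_j$, $j\in T$, are independent $N(0,b^2)$ with $b>0$. Given $T$, each $x_j$ with $j\in T$ then has variance
$$s^2=1+nb^2/\sigma^2.$$

In asymptotic statements, $n\to\infty$ while $\sigma$ and $b$ are fixed.

### 2.2. Soft-thresholding, adaptive scaling and best subset selection

For $\theta=x_{(k+1)}$ and an integer $L\ge1$, consider

$$
\widehat\mu_j=x_j\left(1-(\theta/|x_j|)^L\right)_+ . \tag{2}
$$

The case $L=1$ is LARS-based soft-thresholding. The case $L=2$ is adaptive scaling, whose degrees of freedom are estimated without bias by

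$$
k+\sum_{j:\,|x_j|>\theta}\theta^2/x_j^2; \tag{3}
$$

see [9, Theorem 1]. Larger exponents appear in [10], with a fixed threshold. The limit $L\to\infty$ is best subset selection of size $k$.

If $\mu$ is $k$-sparse, then $\theta\le Z$. Hence (2) differs from $\mu$ in at most $2k$ coordinates, by at most $2Z$ in each. The corresponding estimators of $\beta$ therefore have risk $O(k\log n/n)$, uniformly over $k$-sparse signals.

## 3. Selection without shrinkage

### 3.1. Selection rules and search degrees of freedom

A *selection rule* is a Borel map $x\mapsto S(x)\subseteq\{1,\dots,n\}$. It estimates $\mu$ by the vector $x_S$ that equals $x$ on $S$ and is zero elsewhere. Its risk is

$$
R(S,\beta)=\frac{\sigma^2}{n}\,r(S,\mu),\qquad r(S,\mu)=\mathbb E\|x_S-\mu\|^2 .
$$

We write $\overline R_k(S)$ for the $k$-sparse average of $R(S,\beta)$. Define

$$
C_p=\sum_{j\notin S}x_j^2+2|S|-n,\qquad D_j=x_j(x_j-\mu_j)-1,\qquad \operatorname{sdf}(S,\mu)=\mathbb E\sum_{j\in S}D_j .
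$$

The last quantity is the search degrees of freedom of [18]. Expanding the square gives

$$
r(S,\mu)=\mathbb E\,C_p+2\operatorname{sdf}(S,\mu). \tag{4}
$$

An *unbiased risk estimate* for $S$ is a statistic $U(x)$ that is integrable with mean $r(S,\mu)$ for every $\mu\in\mathbb R^n$.

We call $S$ *regular* if almost every $x$ has a neighbourhood on which $S$ is constant. This covers best subset selection, thresholding, stepwise selection, and every rule whose regions are described by finitely many polynomial inequalities. By (4) and Lemma 1, a regular rule has an unbiased risk estimate if and only if $\operatorname{sdf}(S,\mu)=0$ for all $\mu$.

There is a trivial way to meet this condition, which is to make the decision on component $j$ without looking at $x_j$. For example, one can keep $j$ when fewer than $k$ of the other $|x_i|$ exceed $\sqrt{2\log n}$. This rule has no control on model size: at $\mu=0$ it keeps all $n$ components with probability tending to one. The rules below avoid this defect.

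### 3.2. Definition of exchange rules

Fix integers $K,L\ge1$ with $K(L+1)<n$, and levels $\lambda_1\ge\dots\ge\lambda_K\ge0$. Put $\lambda_0=\lambda_1$ and

$$
m=\max\{l\le K:x_{(l)}>\lambda_l\},
$$

with $m=0$ if there is no such $l$. Let $A$ contain the indices of the $m$ largest $|x_j|$, and let $B$ contain those of the $Lm$ smallest. Define an upper and a lower threshold by

$$
\theta=\max\{\lambda_m,x_{(m+1)}\},\qquad \eta=x_{(n-|B|)}. \tag{5}
$$

List $A$ and $B$ in increasing order of *index*. Cut $B$ into $m$ consecutive blocks of length $L$, and assign these in order to the elements of $A$. Let $B_i$ be the block assigned to $i$. For each $i\in A$, the *exchange rule*

$$
\text{keeps } i\ \text{ if }\ |x_i|\max_{j\in B_i}|x_j|>\theta\eta,\qquad\text{and keeps all of } B_i\ \text{ otherwise.} \tag{6}
$$

It keeps nothing else. We use two special cases.

* **The rule $S_k$**, for $n>2k$, has $K=k$, $L=1$ and all $\lambda_l=0$. It keeps exactly $k$ components, and $\theta$ is the LARS threshold.
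* **The rule $S_{\rm ad}$**, for $n\ge8$, has $K=\lfloor n/8\rfloor$, $L=3$ and $\lambda_l^2=2\log(en/l)$. Step-up thresholds of this kind come from false discovery rate thresholding, whose adaptive minimaxity is studied in [1, 11].

For example, $S_1$ keeps the coefficient of largest magnitude if $x_{(1)}x_{(n)}>x_{(2)}x_{(n-1)}$, and the one of smallest magnitude otherwise.

### 3.3. Definition of a rule with one extra component

Let $n>2k$. Now let $A=\{i_1<\dots<i_k\}$ contain the indices of the $k$ largest $|x_j|$, and let $B$ contain those of the $\lfloor n/2\rfloor$ smallest. Put $\theta=x_{(k+1)}$ and $\eta=x_{(n-|B|)}$. For this rule, and also for exchange rules, we use the positive logarithmic gaps

$$
u_i=\log_4(|x_i|/\theta)\quad(i\in A),\qquad t_j=\log_4(\eta/|x_j|)\quad(j\in B). \tag{7}
$$

For $W\subseteq B$ with $|W|>|B|/2$, read $B$ in increasing order of index. Form a walk from zero with step $+1$ at elements of $W$ and step $-1$ elsewhere. Let $g(W)\in W$ be the element at which the walk first reaches its maximum. Put $V=\{j\in B:t_j<1\}$, and call $j\in B$ *eligible* if

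$$
|V\cup\{j\}|>|B|/2\qquad\text{and}\qquad g(V\cup\{j\})=j .
$$

For $1\le q\le k$, define $a_q\in\{0,\dots,k-1\}$ by

$$
a_q+\sum_{p\ne q}\lfloor u_{i_p}\rfloor\equiv q\pmod k. \tag{8}
$$

Write $\wedge$ for a minimum. For every $q$ and every eligible $j$, **the rule $S_k^+$**

$$
\text{keeps } i_q\ \text{ if }\ t_j<(u_{i_q}-a_q)\wedge1,\qquad
\text{and keeps } j\ \text{ if }\ 0<u_{i_q}-a_q<t_j\wedge1. \tag{9}
$$

It keeps nothing else. The map $g$ is the classical matching used in symmetric chain decompositions [8]. The congruence (8) is a standard device in hat guessing games [3].

### 3.4. Main results

The first theorem is the lower bound. It also allows a small bias in $C_p$.

**Theorem 1.** *Let $1\le k<n$, and let $S$ be a selection rule with $|S|\le k$. Suppose that $|\operatorname{sdf}(S,\mu)|\le\delta$ for all $k$-sparse $\mu$. If $s^2\ge2$, then*

$$
\overline R_k(S)\ge\frac{\sigma^2}{n}\left[k+(s^2-2)\left(\frac{1-\delta}{2s}-\delta\right)\right]. \tag{10}
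$$

*For a sequence of such rules with $k$ fixed and $\delta=o(\sqrt{\log n/n})$,*

$$
\overline R_k(S)\ge(1-o(1))\,2k\sigma b\sqrt{\frac{\log n}{\pi n}}. \tag{11}
$$

*In particular, both bounds hold with $\delta=0$ for regular rules that keep at most $k$ components and have an unbiased risk estimate.*

**Theorem 2.** *Every exchange rule is regular and satisfies $\operatorname{sdf}(S,\mu)=0$ for all $\mu\in\mathbb R^n$. For fixed $k\ge1$,*

$$
\overline R_k(S_k)=(1+o(1))\,2k\sigma b\sqrt{\frac{\log n}{\pi n}}.
$$

**Theorem 3.** *Let $k\ge1$ and $n>2k$. The rule $S_k^+$ is regular, keeps at most $k+1$ components, and satisfies $\operatorname{sdf}(S_k^+,\mu)=0$ for all $\mu\in\mathbb R^n$. For fixed $k$,*

$$
\overline R_k(S_k^+)=(1+o(1))\,\frac{k\sigma^2}{n},
$$

*which is asymptotically the least average risk of any estimator. At a fixed signal with exactly $k$ non-zero coefficients, $S_k^+$ equals the true support with probability tending to one, and its risk is $(1+o(1))k\sigma^2/n$.*

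**Theorem 4.** *The rule $S_{\rm ad}$, for which $C_p$ is unbiased at every signal, has the following properties.*

*(a) If $k=k_n\ge1$ and $k/n\to0$, then*

$$
\sup_{\beta\ k\text{-sparse}}R(S_{\rm ad},\beta)\le(1+o(1))\,\frac{2\sigma^2k\log(n/k)}{n}. \tag{12}
$$

*(b) At a fixed signal with exactly $k$ non-zero coefficients, $S_{\rm ad}$ equals the true support with probability tending to one, and its risk is $(k+o(1))\sigma^2/n$.*

The theorems can be read as follows.

* Theorems 1 and 2 mark the limit of the approach in [9]. With $k$ components and an unbiased risk estimate, a little shrinkage gives risk $O(\log n/n)$. With no shrinkage, the best regular rule has average risk of order $\sqrt{\log n/n}$. By Theorem 3, the obstruction occurs at size $k$ and at no larger size.

* The minimax risk over $k$-sparse signals, among all estimators, is $(1+o(1))2\sigma^2k\log(n/k)/n$ when $k\ge1$ and $k/n\to0$; see [6] and [12, Chapter 8]. Thus (12) is sharp. Exact unbiasedness of $C_p$ after selection costs nothing to first order on these classes. Here the unbiasedness includes the data-driven choice of model size, whereas the criterion of [9] is unbiased for each size fixed in advance.

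* Exchange rules give an interpretation of adaptive scaling. When $\eta$ is small, the magnitudes of the noise coefficients in $B$ are nearly uniform on $(0,\eta)$. If they were exactly uniform, (6) would drop $i$ with probability $(\theta/|x_i|)^L$, and the conditional mean of its estimate would be (2). For $L=2$, $K=k$ and zero levels, the conditional mean of the model size would be (3). This idealization is not used in the proofs.

* The rules sometimes keep a small coefficient while dropping a larger one. They are designed for sparse signals. At dense signals $C_p$ remains unbiased, but the risk can be arbitrarily large.

## 4. Conclusions and future works

We studied whether the shrinkage left by adaptive scaling can be removed while an unbiased risk estimate is retained. For regular rules limited to the true number of components, removing it raises the least average risk to order $\sqrt{\log n/n}$, and we found the exact constant. One extra component restores the oracle risk. When the model size is chosen from the data, zero search degrees of freedom is compatible with consistent selection and sharp minimaxity over sparse signals.

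The constructions rely on orthogonality and on a supply of very small coefficients. Their extension to correlated designs is open. It would also be useful to know how many extra components are needed for the oracle risk when $k$ grows with $n$.

## Appendix A. Lemmas

The first lemma is a standard completeness argument.

**Lemma 1.** *If a regular rule $S$ has an unbiased risk estimate $U$, then $U=C_p$ almost everywhere.*

*Proof.* Put $v(x)=x_{S(x)}$ and $Q=(U-\|x-v\|^2+n)/2$. Let $\phi$ be the standard normal density on $\mathbb R^n$. By (4), $\mathbb EQ=\mathbb E[v'(x-\mu)]$ for all $\mu$. Equivalently,

$$
\int Q\,e^{\mu'x}\phi\,dx=\int v'(x-\mu)\,e^{\mu'x}\phi\,dx .
$$

Since $Q$ is integrable under every $\mu$, both sides extend to entire functions of $\mu\in\mathbb C^n$. They therefore agree at purely imaginary $\mu$. Uniqueness of Fourier transforms gives

$$
Q\phi=(v'x)\phi+\operatorname{div}(v\phi)
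$$

in the sense of distributions. On the open set where $S$ is locally constant, $\operatorname{div}(v\phi)=(|S|-v'x)\phi$. This set has full measure, so $Q=|S|$ almost everywhere. ∎

The next lemma is the cancellation behind all our rules. In the boundary formula of [14], only the normal component of a jump contributes. The jump from keeping $j$ to keeping $i$ is tangent to the hyperbolas on which $|x_ix_j|$ is constant. We give a direct proof.

**Lemma 2.** *Let $i\ne j$, $\alpha,\gamma>0$ and $0<c\le\infty$. Put $u=\log_4(|x_i|/\alpha)$ and $t=\log_4(\gamma/|x_j|)$. For every $\mu$,*

$$
\mathbb E\left[D_i\,I\{0<t<u\wedge c\}+D_j\,I\{0<u<t\wedge c\}\right]=0 .
$$

*Proof.* Let $f(v,w)$ be the density of $(x_i,x_j)$. Then $D_if=-\partial_v(vf)$ and $D_jf=-\partial_w(wf)$. Put $\kappa=\alpha\gamma$. In the positive quadrant, the two events are

$$
\{4^{-c}\gamma<w<\gamma,\ v>\kappa/w\},\qquad \{\alpha<v<4^c\alpha,\ 0<w<\kappa/v\}.
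$$

Integrate the first term over $v$ and the second over $w$. Their sum is

$$
\int_{4^{-c}\gamma}^{\gamma}\frac\kappa w\,f\Big(\frac\kappa w,w\Big)\,dw-\int_{\alpha}^{4^c\alpha}\frac\kappa v\,f\Big(v,\frac\kappa v\Big)\,dv,
$$

which vanishes by the substitution $v=\kappa/w$. Changing the signs of a coordinate and of its mean leaves the corresponding $D$ unchanged. The other quadrants therefore also contribute zero. ∎

**Lemma 3.** *In the definition of $S_k^+$, the set $V$ contains exactly one eligible index if $|V|>|B|/2$, and none otherwise. The set $B\setminus V$ contains at most one eligible index.*

*Proof.* An index $j\in V$ is eligible exactly when $|V|>|B|/2$ and $j=g(V)$.

For the second statement, it suffices to show that $W\mapsto W\setminus\{g(W)\}$ is injective. Suppose that the walk of $W$ first reaches its maximum $M\ge1$ at step $p$. Remove $g(W)$. The new walk is at most $M-1$ before step $p$, equals $M-1$ at step $p-1$, and is at most $M-2$ from step $p$ on. Thus $p-1$ is the last time at which it attains its maximum. This determines $p$, and hence $W$. ∎

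**Lemma 4.** *Consider an exchange rule or $S_k^+$. Fix disjoint sets $A_0,B_0$ of possible sizes for $A,B$, and let $C$ be the complement of their union. There are functions $\theta,\eta$ and an event $\Gamma$, all depending only on $(x_l)_{l\in C}$, such that, up to a null set,*

$$
\{A=A_0,\ B=B_0\}=\Gamma\cap\{|x_i|>\theta\ \text{for all } i\in A_0\}\cap\{|x_j|<\eta\ \text{for all } j\in B_0\}. \tag{13}
$$

*On this event, $\theta$ and $\eta$ are the thresholds used by the rule.*

*Proof.* Put $\eta=\min_{l\in C}|x_l|$. For $S_k^+$, take $\theta=\max_{l\in C}|x_l|$ and let $\Gamma$ be the whole space.

For an exchange rule, put $m_0=|A_0|$ and $\theta=\max\{\lambda_{m_0},\max_{l\in C}|x_l|\}$. Let $\Gamma$ be the event that the $(l-m_0)$th largest magnitude in $C$ is at most $\lambda_l$ for every $m_0<l\le K$. These order statistics exist because $K(L+1)<n$. In both cases (13) restates the definition of $A$ and $B$. ∎

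**Lemma 5.** *For an exchange rule, any $\mu$ and any index $i$,*

$$
\mathbb E\left[x_i^2I\{i\notin S\}\right]\le\mathbb E\left[e^{L\eta^2/2}\,x_i^2\min\{1,(\theta/|x_i|)^L\}\right].
$$

*Proof.* On $\{i\notin A\}$ we have $|x_i|\le\theta$, so the inequality holds pointwise there.

On $\{i\in A\}$, condition on $A$, $B$ and the coordinates outside $B$. By Lemma 4, the $|x_j|$, $j\in B$, are independent, with densities on $(0,\eta)$ proportional to $e^{-w^2/2}\cosh(\mu_jw)$. Since $\cosh(\mu_jw)$ is non-decreasing in $w\ge0$, the conditional probability of $|x_j|\le\rho\eta$ is at most

$$
e^{\eta^2/2}\,\frac{\int_0^{\rho\eta}\cosh(\mu_jw)\,dw}{\int_0^{\eta}\cosh(\mu_jw)\,dw}\le e^{\eta^2/2}\rho\qquad(0\le\rho\le1).
$$

By (6), $i$ is dropped only if this happens for all $L$ indices in $B_i$, with $\rho=\theta/|x_i|$. ∎

**Lemma 6.** *Consider exchange rules along a sequence of $k_n$-sparse means with $k_n=o(n)$. Suppose that $|B|\le3n/8$ and that $|B|/n\to0$ in probability. Then $\mathbb Ee^{c\eta^2}\to1$ for every fixed $c>0$.*

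*Proof.* The threshold $\eta$ is the $(|B|+1)$th smallest magnitude. For any $\epsilon>0$, the proportion of zero-mean coordinates with magnitude below $\epsilon$ converges in probability to a positive number. Hence $\eta\to0$ in probability.

For large $n$, at least $n-|B|-k_n\ge n/2$ zero-mean coordinates have magnitude at least $\eta$. Thus $\eta^2\le2\|z\|^2/n$ and

$$
\mathbb Ee^{2c\eta^2}\le(1-8c/n)^{-n/2}=O(1).
$$

The claim follows by uniform integrability. ∎

## Appendix B. Proofs of the theorems

### Proof of Theorem 1

The last assertion follows from Lemma 1 and (4). To prove the bounds, we compare supports of sizes $k-1$ and $k$.

*Step 1: an identity for each support.* For a set $T$, let $\mathbb P_T$ be the law under which the $\mu_i$, $i\in T$, are independent $N(0,s^2-1)$ and the other means vanish. Define

$$
H_T=k-|S|+\sum_{j\in S\setminus T}x_j^2,\qquad M_T=\sum_{i\in T\setminus S}x_i^2 .
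$$

Both are non-negative. Let $\Delta_T=\mathbb E_T\operatorname{sdf}(S,\mu)$, so that $|\Delta_T|\le\delta$ when $|T|\le k$.

The conditional mean $\mathbb E_T[x_i-\mu_i\mid x]$ is $x_i/s^2$ for $i\in T$ and $x_i$ otherwise. Therefore

$$
\Delta_T=\mathbb E_T\Big[s^{-2}\sum_{i\in S\cap T}x_i^2+\sum_{j\in S\setminus T}x_j^2-|S|\Big].
$$

Since $\mathbb E_T\sum_{i\in T}x_i^2=s^2|T|$, this becomes

$$
\mathbb E_TH_T=k-|T|+s^{-2}\,\mathbb E_TM_T+\Delta_T. \tag{14}
$$

When $|T|=k$, (4) and (14) give

$$
\begin{aligned}
\mathbb E_T\,r(S,\mu)
&=k+\mathbb E_T\Big[M_T-\sum_{j\in S\setminus T}x_j^2-2(k-|S|)\Big]+2\Delta_T\\
&\ge k+\mathbb E_TM_T-2\,\mathbb E_TH_T+2\Delta_T\\
&=k+(s^2-2)(\mathbb E_TH_T-\Delta_T).
\end{aligned}
$$

Let $h_l$ be the average of $\mathbb E_TH_T$ over sets of size $l$. The last display, together with (14) for $|T|=k-1$, yields

$$
\frac{n}{\sigma^2}\overline R_k(S)\ge k+(s^2-2)(h_k-\delta),\qquad h_{k-1}\ge1-\delta. \tag{15}
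$$

*Step 2: proof of (10).* Let $|T|=k-1$, $i\notin T$ and $N=n-k+1\ge2$. The likelihood ratio of $x$ under $\mathbb P_{T\cup\{i\}}$ relative to $\mathbb P_T$ is $w(x_i)/s$, where

$$
w(v)=\exp\{(1-s^{-2})v^2/2\}\ge1 .
$$

Also $H_{T\cup\{i\}}=H_T-x_i^2I\{i\in S\}$, so that $\sum_{i\notin T}H_{T\cup\{i\}}\ge(N-1)H_T$.

If $T$ and then $i\notin T$ are chosen uniformly, then $T\cup\{i\}$ is a uniform set of size $k$, and $i$ is uniform within it. Hence

$$
h_k\ge\frac{N-1}{Ns}\,h_{k-1}\ge\frac{h_{k-1}}{2s}.
$$

With (15), this proves (10).

*Step 3: proof of (11).* Fix $0<\epsilon<1$, and put $\tau^2=2(1-\epsilon)\log n$ and $Y_i=w(x_i)I\{|x_i|\le\tau\}$. For a set $T'$ of size $k$, the $k$ events

$$
\Big\{|x_i|\le\tau<\min_{l\in T'\setminus\{i\}}|x_l|\Big\},\qquad i\in T',
$$

are disjoint. An empty minimum is infinite. Restrict $\mathbb E_{T'}H_{T'}$ to these events, change measure as in Step 2, and discard the non-negative terms with $i\in S$. This gives

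$$
h_k\ge\frac ks\ \operatorname*{avg}_{|T|=k-1}\ \mathbb E_T\Big[H_T\,I\Big\{\min_{l\in T}|x_l|>\tau\Big\}\,\frac1N\sum_{i\notin T\cup S}Y_i\Big]. \tag{16}
$$

Under $\mathbb P_T$, the $Y_i$ with $i\notin T$ are i.i.d., lie in $[0,n^{1-\epsilon}]$, and have mean

$$
\nu=\frac1{\sqrt{2\pi}}\int_{-\tau}^{\tau}e^{-v^2/(2s^2)}\,dv=(1+o(1))\sqrt{2/\pi}\;\tau .
$$

Let $F_T$ be the event that $\min_{l\in T}|x_l|>\tau$ and $N^{-1}\sum_{i\notin T}Y_i\ge\nu-1$. The bound on the normal density and Chebyshev's inequality give

$$
\mathbb P_T[F_T^c]\le\frac{k\tau}{s}+\frac{n^{1-\epsilon}\nu}{N}=O(n^{-c})
$$

for some $c>0$. Since $H_T\le k(1+Z^2)$, (1) and the Cauchy–Schwarz inequality show that $\mathbb E_T[H_TI_{F_T^c}]\to0$, uniformly in $T$ and $S$.

Omitting the indices in $S$ lowers the average of the $Y_i$ by at most $kn^{1-\epsilon}/N$, which is below one for large $n$. Thus (16) and (15) imply

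$$
h_k\ge\frac ks(\nu-2)(h_{k-1}-o(1))\ge(1-o(1))\frac{k\nu}{s}.
$$

By assumption $\delta=o(\nu/s)$. So (15) gives $\overline R_k(S)\ge(1-o(1))\sigma^2ks\nu/n$. Substitute $s\sim\sqrt n\,b/\sigma$ and let $\epsilon\downarrow0$ to obtain (11). ∎

### Proof of Theorem 2

*Regularity and unbiasedness.* At almost every $x$, all the comparisons that define an exchange rule are strict. The rule is constant near such a point, so it is regular.

Fix $A_0,B_0$, and define the gaps (7) using the functions $\theta,\eta$ of Lemma 4. For $j\in B_i$, put

$$
c_j=\min\{t_l:l\in B_i\setminus\{j\}\},
$$

with $c_j=\infty$ if $L=1$. Rule (6) keeps $i$ when $u_i>\min_{j\in B_i}t_j$, and keeps $B_i$ otherwise. On the event (13), therefore,

$$
I\{i\in S\}=\sum_{j\in B_i}I\{t_j<u_i\wedge c_j\},\qquad I\{j\in S\}=I\{u_i<t_j\wedge c_j\}\quad(j\in B_i).
$$

Let $\Gamma_{ij}$ be the event on the right of (13) with the two conditions $u_i>0$ and $t_j>0$ omitted. Then, almost surely,

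$$
\begin{aligned}
&I\{A=A_0,B=B_0\}\sum_{l\in S}D_l\\
&\quad=\sum_{i\in A_0}\sum_{j\in B_i}I_{\Gamma_{ij}}\Big[D_iI\{0<t_j<u_i\wedge c_j\}+D_jI\{0<u_i<t_j\wedge c_j\}\Big],
\end{aligned} \tag{17}
$$

because each indicator in the brackets implies both omitted conditions.

None of $\Gamma_{ij},\theta,\eta,c_j$ depends on $(x_i,x_j)$, and $c_j>0$ on $\Gamma_{ij}$. Given the other coordinates, each summand has mean zero by Lemma 2. Summing over $A_0,B_0$ proves that $\operatorname{sdf}(S,\mu)=0$.

*Risk.* If $\mu$ vanishes outside $T$, then $\mathbb E\sum_{j\notin T}x_j^2=n-|T|$. Thus (4) gives, for every exchange rule,

$$
r(S,\mu)\le\mathbb E\sum_{i\in T\setminus S}x_i^2+2\,\mathbb E|S|-|T|. \tag{18}
$$

For $S_k$, take $|T|=k$. We have $|S_k|=|B|=k$, $\theta\le Z$ and $\sum_{i\in T}|x_i|\le\|\mu\|_1+kZ$. Lemmas 5 and 6, the Cauchy–Schwarz inequality and (1) yield

$$
r(S_k,\mu)\le k+\mathbb E\left[e^{\eta^2/2}Z(\|\mu\|_1+kZ)\right]\le(1+o(1))\sqrt{2\log n}\,\|\mu\|_1+O(\log n).
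$$

This bound is uniform over $k$-sparse $\mu$, since Lemma 6 holds along every sequence of such means. The average of $\|\mu\|_1$ is $k\sqrt{2n/\pi}\,b/\sigma$. This proves the upper bound for $\overline R_k(S_k)$, and Theorem 1 supplies the lower bound. ∎

### Proof of Theorem 3

*Regularity and size.* Almost surely all the comparisons are strict and no $u_i$ is an integer. Hence the rule is regular.

No index is kept through two different pairs $(q,j)$ in (9). Keeping $i_q$ requires $t_j<1$, so $j$ must be the unique eligible index in $V$. Keeping $j$ requires $\lfloor u_{i_q}\rfloor=a_q$. By (8), this forces $q\equiv\sum_p\lfloor u_{i_p}\rfloor\pmod k$, which determines $q$.

By Lemma 3, at most two indices of $B$ are kept. If two are kept, one of them is the eligible index $j\in V$. For the corresponding $q$ we have $u_{i_q}-a_q<t_j$, so $i_q$ is not kept. In every case $|S_k^+|\le k+1$.

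*Unbiasedness.* Fix $A_0,B_0$, and define $\Gamma_{ij}$ as before. By the uniqueness just proved, the left side of (17), with $S=S_k^+$, is the sum over $q$ and $j\in B_0$ of

$$
I_{\Gamma_{i_qj}}\,I\{j\text{ eligible}\}\Big[D_{i_q}I\{0<t_j<(u_{i_q}-a_q)\wedge1\}+D_jI\{0<u_{i_q}-a_q<t_j\wedge1\}\Big].
$$

Here each indicator in the brackets implies $u_{i_q}>0$ and $t_j>0$, because $a_q\ge0$.

The eligibility of $j$ depends only on $V\cup\{j\}$, and so does not involve $(x_{i_q},x_j)$. By (8), the same is true of $a_q$. Condition on the other coordinates and apply Lemma 2 with $\alpha=4^{a_q}\theta$, $\gamma=\eta$ and $c=1$. Each summand has mean zero, so $\operatorname{sdf}(S_k^+,\mu)=0$.

*Risk.* Let $k$ be fixed, and let $\mu$ vanish outside a set $T$ of size $k$. Put $Z_0=\max_{j\notin T}|z_j|$, so that $\theta\le Z_0$. Define

$$
F_1=\{|V|>|B|/2\},\qquad F_2=\Big\{\min_{i\in T}|x_i|>4^kZ_0\Big\}.
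$$

We have $\mathbb P[|z_j|\le1]>0.68$ and $\mathbb P[|z_j|\le1/4]<0.2$. By Hoeffding's inequality, outside an event of exponentially small probability, more than $|B|$ magnitudes are at most $1$ and fewer than $|B|/2$ are at most $1/4$. In that case $\eta\le1$ and $|B\setminus V|<|B|/2$. Thus, for some $c>0$ and all large $n$, $\mathbb P[F_1^c]\le e^{-cn}$ uniformly over $k$-sparse $\mu$.

On $F_1$, every index with $|x_i|>4^k\theta$ is kept. Indeed, it is some $i_q$ with $u_{i_q}-a_q>1$, and $V$ contains an eligible index. A dropped index therefore has $|\mu_i|\le(4^k+1)Z$ on $F_1$. It follows that, for a constant $C_k$,

$$
\|x_{S_k^+}-\mu\|^2\le C_kZ^2+\|\mu\|^2I_{F_1^c}.
$$

On $F_1\cap F_2$ we have $A=T$ and $u_{i_q}-a_q>1$ for every $q$. Then (9) gives $S_k^+=T$, and the loss is $\sum_{i\in T}z_i^2$. By (1) and the Cauchy–Schwarz inequality,

$$
r(S_k^+,\mu)\le k+O(\log n)\left(e^{-cn}+\mathbb P[F_2^c]\right)^{1/2}+\|\mu\|^2e^{-cn}. \tag{19}
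$$

Under the $k$-sparse average, $F_2^c$ has probability at most $k4^k\,\mathbb EZ_0/s=O(\sqrt{\log n/n})$, and $\|\mu\|^2$ has mean $O(n)$. Averaging (19) and using Jensen's inequality gives $\overline R_k(S_k^+)\le(k+o(1))\sigma^2/n$.

Even if $T$ is revealed, each $\mu_i$ with $i\in T$ has posterior variance $1-s^{-2}$. Every estimator therefore has average risk at least $k(1-s^{-2})\sigma^2/n$.

At a fixed signal with support $T$, $\mathbb P[F_2^c]$ is exponentially small. Hence $\mathbb P[S_k^+=T]\to1$, and (19) gives $r(S_k^+,\mu)\le k+o(1)$. The loss on $\{S_k^+=T\}$ gives the matching lower bound. ∎

### Proof of Theorem 4

Unbiasedness is part of Theorem 2. Write $S=S_{\rm ad}$. Consider any sequence of means vanishing outside sets $T$ of size $k=o(n)$, and take $n$ large enough that $K\ge2k$.

*The size of the model.* Let $N_l$ be the number of $j\notin T$ with $|x_j|>\lambda_l$. This variable is binomial, and the Gaussian tail bound gives

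$$
\mathbb EN_l\le\frac{n\,e^{-\lambda_l^2/2}}{\lambda_l}=\frac{l}{e\lambda_l}. \tag{20}
$$

The event $\{m=l\}$ implies $N_l\ge l-k$. Also $\lambda_l^2\ge2\log(8e)>6$ for $l\le K$. The Chernoff bound $\mathbb P[N_l\ge a]\le(e\,\mathbb EN_l/a)^a$, with $a=l/2$, yields

$$
\mathbb P[m=l]\le(2/\lambda_l)^{l/2}\le(2/3)^{l/4}\qquad(\max\{1,2k\}\le l\le K). \tag{21}
$$

Hence $\mathbb Em\le2k+O(1)$. Since $|S|\le3m$, we have $\mathbb E|S|=O(k+1)$. Since $|B|=3m\le3n/8$, Lemma 6 applies.

*Proof of (a).* Lemma 5 with $L=3$ gives

$$
\mathbb E\sum_{i\in T\setminus S}x_i^2\le\mathbb E\Big[e^{3\eta^2/2}\sum_{l=1}^k\min\{x_{(l)}^2,\theta^2\}\Big]. \tag{22}
$$

Suppose that $m<K$. Then $\theta=\lambda_m$. For $l\le m$ we have $\theta\le\lambda_l$, and for $m<l\le k$ we have $x_{(l)}\le\lambda_l$. If instead $m=K$, then $\theta\le\max\{\lambda_K,Z\}$, because $K\ge k$. In both cases,

$$
\sum_{l=1}^k\min\{x_{(l)}^2,\theta^2\}\le\sum_{l=1}^k\lambda_l^2+kZ^2I\{m=K\}.
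$$

The first sum on the right is at most $2k\log(e^2n/k)$, since $k!\ge(k/e)^k$. The last term contributes $o(1)$ to (22), by Hölder's inequality, (1), (21) and Lemma 6. Now (18) gives

$$
r(S,\mu)\le(1+o(1))\,2k\log(e^2n/k)+O(k)=(1+o(1))\,2k\log(n/k).
$$

The sequence of means was arbitrary, so (12) follows.

*Proof of (b).* Let $T$ be the support of the fixed signal. For each fixed $l>k$, (20) gives $\mathbb P[m=l]\le\mathbb EN_l\to0$. By (21) and dominated convergence,

$$
\mathbb E[m\,I\{m>k\}]\to0. \tag{23}
$$

For $i\in T$, $|\mu_i|$ has order $\sqrt n$. With probability tending to one, these $k$ coordinates therefore have the largest magnitudes and exceed $\lambda_1$ in magnitude. Together with (23), this shows that $\mathbb P[A=T]\to1$.

We always have $\theta\le\lambda_1+Z$ and $|\mu_i|\le|x_i|+Z$. Hence

$$
|\mu_i|\,x_i^2\min\{1,(\theta/|x_i|)^3\}\le\theta^3+\theta^2Z\le2(\lambda_1+Z)^3 .
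$$

Lemmas 5 and 6 and (1) now give

$$
\mathbb E\sum_{i\in T\setminus S}x_i^2=O\big((\log n)^{3/2}/\sqrt n\big). \tag{24}
$$

Since $\min_{i\in T}|x_i|\ge1$ with probability tending to one, (24) implies $\mathbb P[T\subseteq S]\to1$. If $A=T\subseteq S$, then (6) keeps no block, and so $S=T$. This proves consistency.

Finally,

$$
\mathbb E|S|\le k+3k\,\mathbb P[S\ne T]+3\,\mathbb E[m\,I\{m>k\}]=k+o(1).
$$

Thus (18) and (24) give $r(S,\mu)\le k+o(1)$. The loss $\sum_{i\in T}z_i^2$ on $\{S=T\}$ gives the matching lower bound. ∎
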